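\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strategyproof and Envy-Free Cake Cutting:\\ Two Values for Two Agents,
Finitely Many Positive Integer Values for Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof and Envy-Free Cake Cutting}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Deterministic cake cutting can be strategyproof and envy-free under 1-0
utilities. Bu, Song and Tao (2023) proved that for two agents it cannot be
strategyproof and proportional, even when utilities take only four values. We
show that, for a fixed range of positive integer values, the conflict disappears
when there are enough agents. For piecewise constant utilities with values in
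$\{1,\dots,K\}$ and arbitrary rational breakpoints, and for $n\ge 2000K^4$
agents, we give a deterministic rule that is exactly strategyproof, envy-free and
proportional. It discards at most an $8/n$ fraction of the cake, and it is not a
polynomial-time rule. For two agents with private bi-valued utilities and real
breakpoints, we give a linear-time rule that discards nothing and is
group-strategyproof, envy-free and Pareto optimal among equal-length
allocations. Finally, we prove that the two-agent impossibility already holds for
the three values $\{1,2,4\}$.
\end{abstract}

\section{Introduction}

Cake cutting is the standard model for dividing a heterogeneous resource such as
land or time. A central question about it, raised by \citet{CLPP13}, is when a
deterministic rule can be both fair and strategyproof. They gave such a rule for
1-0 (piecewise uniform) utilities. For general utilities, a randomized rule can be
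envy-free and strategyproof in expectation \citep{MoTa10}. If the possible
breakpoints are known in advance, it suffices to split every segment equally
\citep{AzYe14}. The difficulty is that the agents' reports determine what the
segments are.

After several partial results \citep{AzYe14,BCH17,MeLa17}, \citet{BST23} proved
that no deterministic rule for two agents with piecewise constant utilities is
strategyproof and proportional. This holds even if cake may be discarded and all
values lie in $\{0,\frac13,\frac23,1\}$. Their proof is specific to two agents.
They give a strategyproof and envy-free rule for monotone utilities, and ask which
other classes admit one. To our knowledge, none was known for any set of two or
more positive values when the breakpoints are unrestricted.

Our starting point is a contrast drawn by \citet{AzBr20} for a fixed set of
items. Under 1-0 utilities, the rule of \citet{CLPP13} is equivalent to
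competitive equilibrium with equal incomes, but under bi-valued utilities the
latter can be manipulated. The rule of \citet{HyZe79} (HZ) remains strategyproof.
It gives all agents the same amount, so bi-valued utilities reduce to the
dichotomous preferences of \citet{BoMo04}. This suggests cutting a cake into
pieces of equal length. However, applying HZ to the reported segments does not
work. It is anonymous, and no anonymous envy-free rule that allocates the whole
cake to two agents is strategyproof \citep[Theorem~3]{BHS20}. The bi-valued rule
of \citet{BuTa24} is randomized and also needs a fixed set of items.

\paragraph{Contributions}
Our main result (Theorem~\ref{th:many}) is a deterministic, strategyproof,
envy-free and proportional rule for $n\ge2000K^4$ agents whose utilities take
values in $\{1,\dots,K\}$. All three properties hold exactly, for every agent at
every profile. The breakpoints must be rational, but their number and their
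denominators are unbounded. The rule may discard a piece of length at most $8/n$.

For two agents, we show that equal lengths can be made to work
(Theorem~\ref{th:two}). Our rule is group-strategyproof and envy-free for
arbitrary private bi-valued utilities, and it allocates the whole cake. Three
values can already be too many (Theorem~\ref{th:three}). In particular, for the
values $\{1,2,4\}$, with rational breakpoints and disposal allowed,
strategyproofness and proportionality are incompatible for two agents and
compatible for all sufficiently large numbers of agents.

\section{Preliminaries}

The cake is $[0,1)$ and the set of agents is $N=\{1,\dots,n\}$. A \emph{piece} is
a finite union of intervals, and $|X|$ is the length of the piece $X$. We ignore
finite sets of points throughout. Agent $i$ has a non-negative step function
$u_i$, and her utility for $X$ is $u_i(X)=\int_X u_i$. The function $u_i$ is
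\emph{bi-valued} if it equals $\alpha_i$ on a piece $D_i$ and $\beta_i$
elsewhere, where $\alpha_i>\beta_i\ge0$.

An \emph{allocation} consists of disjoint pieces $X_1,\dots,X_n$. It is
\emph{complete} if the pieces cover the cake, and \emph{balanced} if $|X_i|=1/n$
for all $i$. It is \emph{envy-free} if $u_i(X_i)\ge u_i(X_j)$ for all $i,j$, and
\emph{proportional} if $u_i(X_i)\ge u_i([0,1))/n$ for all $i$. A complete
envy-free allocation is proportional. An allocation is \emph{Pareto optimal}
within a class if no allocation in the class is weakly better for all agents and
strictly better for one.

A \emph{rule} maps reported utility functions to an allocation. All our rules are
deterministic, and they need not be complete unless we say so. A rule is
\emph{strategyproof} if no agent ever gains by reporting another function in the
domain. It is \emph{group-strategyproof} if no joint misreport makes all members
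of a group weakly better off and one of them strictly better off. In the
\emph{rational model}, all breakpoints of reports and all endpoints of allocated
pieces are rational.

\section{Bi-valued Utilities: A Balanced Rule for Two Agents}

In a balanced allocation for two agents, agent $i$ has utility
$\beta_i/2+(\alpha_i-\beta_i)|X_i\cap D_i|$. Our rule therefore uses only $D_1$
and $D_2$. Let $A=D_1\setminus D_2$ and $B=D_2\setminus D_1$, and extend both sets
to $\mathbb R$ with period $1$. If $|A|,|B|\le1/2$, define the \emph{debts} of the
two agents by
\[
f(t)=\max_{s\le t}\int_s^t(2\cdot\mathbf 1_A-1),\qquad
g(t)=\max_{s\ge t}\int_t^s(2\cdot\mathbf 1_B-1).
\]
The integrals over a period are non-positive, so the maxima are attained within
distance $1$ of $t$. Both debts are non-negative, periodic, continuous and
piecewise linear. On $A$, the slope of $f$ is $1$. Outside $A$, it is $-1$ where
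$f>0$ and $0$ where $f=0$. On $B$, the slope of $g$ is $-1$. Outside $B$, it is
$1$ where $g>0$ and $0$ where $g=0$.

Informally, agent 1 pays for uncontested cake with cake to its right, and agent 2
pays with cake to its left. Opposite directions for the two agents are also used,
differently, in the rule of \citet{BHS20} for 1-0 utilities.

\begin{algorithm}[h!]
\caption{Debt rule for two agents}\label{algo:two}
\begin{algorithmic}[1]
\REQUIRE Pieces $D_1,D_2$
\ENSURE A balanced allocation
\IF{$|A|>1/2$}
\STATE Give agent 1 the leftmost part of $A$ of length $1/2$, and agent 2 the rest
of the cake.
\ELSIF{$|B|>1/2$}
\STATE Give agent 2 the rightmost part of $B$ of length $1/2$, and agent 1 the
rest of the cake.
\ELSE
\STATE Give $A$ to agent 1 and $B$ to agent 2.
\STATE Give any other point to agent 1 if $g>f$ there, and to agent 2 if $f>g$.
\STATE Split what remains into maximal intervals lying inside $D_1\cap D_2$ or
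outside $D_1\cup D_2$. Give the left half of each such \emph{tie interval} to
agent 1 and the right half to agent 2.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $D_1=[0,\frac12)$ and $D_2=[0,\frac14)$. Then $g=0$, and $f$ is positive
exactly on $(\frac14,\frac34)$. Agent 1 gets $A=[\frac14,\frac12)$ and pays with
$[\frac12,\frac34)$. The tie intervals $[0,\frac14)$ and $[\frac34,1)$ are halved.
\end{example}

\begin{theorem}\label{th:two}
For two agents with bi-valued utilities and real breakpoints, the debt rule is
balanced, group-strategyproof, envy-free and Pareto optimal among balanced
allocations. If the agents have the same values $\alpha>\beta>0$, its outcome is
Pareto optimal among all allocations. Given $m$ sorted breakpoints, it uses $O(m)$
arithmetic operations and cuts.
\end{theorem}

\begin{proof}
Reflecting the cake exchanges the roles of the agents, so it suffices to consider
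the incentives of agent 1. We call $|A|,|B|\le1/2$ the \emph{main case}.

\smallskip\noindent\emph{Step 1: the outcome is balanced.}
Only the main case needs an argument. Let $h=\max(f,g)$. Outside $A\cup B$, the
equality $f=g>0$ holds at only finitely many points, since the slopes differ
there. So $h=0$ on tie intervals, and the slopes of $f$ and $g$ give
\begin{equation}\label{eq:slope}
h'=1\text{ on }A,\qquad h'=-1\text{ on }B,\qquad
h'=\operatorname{sign}(g-f)\text{ elsewhere}.
\end{equation}
Let $H(t)=\min(t-a,b-t)$ on each tie interval $[a,b)$, and let $H=h$ elsewhere.
Then $H$ is non-negative, continuous and periodic, with slope $1$ on $X_1$ and
$-1$ on $X_2$. Hence $|X_1|=|X_2|=1/2$.

\smallskip\noindent\emph{Step 2: if agent 1 receives $X_1$, she also receives
$X_1$ by reporting $X_1$.}
The new sets are $A^*=X_1\setminus D_2\subseteq X_1$ and
$B^*=D_2\setminus X_1\subseteq X_2$, so the new profile is in the main case. If
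$|A|>1/2$ then $A^*=X_1$, and if $|B|>1/2$ then $B^*=X_2$. In either event the
claim follows from Step~1.

Otherwise, let $f^*,g^*,h^*$ be the new functions. Since $A^*\supseteq A$ and
$B^*\supseteq B$, we have $h^*\ge h$. Since $2\cdot\mathbf 1_{A^*}-1\le H'$ and
$H\ge0$, we have $f^*\le H$, and likewise $g^*\le H$. Thus $h^*=H$ outside the
old tie intervals. If an old tie interval $[a,b)$ lies outside $D_2$, its left
half is in $A^*$, and taking $s=a$ shows $f^*\ge H$ on it. If it lies inside
$D_2$, its right half is in $B^*$, and taking $s=b$ shows $g^*\ge H$ on it. Hence
$h^*=H$ everywhere. There are no new tie intervals, and by \eqref{eq:slope} agent
1 gets the set where $H$ increases, which is $X_1$.

\smallskip\noindent\emph{Step 3: monotonicity.}
Fix $D_2$, and let $\varphi(D)$ be the length of the part of $D$ that agent 1
receives when she reports $D$. We claim that for $D\subseteq\tilde D$ and
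$G=\tilde D\setminus D$,
\begin{equation}\label{eq:mono}
0\le\varphi(\tilde D)-\varphi(D)\le|G|.
\end{equation}
Suppose first that both profiles are in the main case. Each tie interval lies
inside or outside $D$, so $\varphi(D)=\frac12(|D|+\int_Dh')$, and similarly for
$\tilde D$. Enlarging $D$ enlarges $A$ and shrinks $B$, and changes neither
outside $G$. So $\tilde f\ge f$ and $\tilde g\le g$, and \eqref{eq:slope} gives
$\tilde h'\le h'$ outside $G$. Integrating over $D$ gives
$\int_{\tilde D}\tilde h'\le\int_Dh'+|G|$, which is the upper bound. Both slopes
integrate to zero over the cake, so integrating outside $\tilde D$ gives
$\int_{\tilde D}\tilde h'\ge\int_{\tilde D}h'\ge\int_Dh'-|G|$, which is the lower
bound.

If $|A|\ge1/2$ then $\varphi(D)=1/2$, and if $|B|\ge1/2$ then $\varphi(D)=|D|$.
So \eqref{eq:mono} also holds within each of these two cases. In general, add $G$
to $D$ continuously from left to right. Then $|A|$ weakly increases and $|B|$
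weakly decreases. The process splits into at most three closed stages, each
within one case, and we add the inequalities.

\smallskip\noindent\emph{Step 4: the properties.}
Suppose that agent 1 has true set $D$ and some report gives her $X$. By
\eqref{eq:mono} and Step~2,
\[
\varphi(D)\ge\varphi(D\cap X)\ge\varphi(X)-|X\setminus D|=|X\cap D|.
\]
So the rule is strategyproof. If both agents report $D_1$, each gets half of it.
Strategyproofness for agent 2 with true set $D_1$ then implies that no report
gives her more than half of $D_1$. As the lengths are equal, agent 1 never envies
agent 2, and the converse is symmetric.

The sum $|X_1\cap D_1|+|X_2\cap D_2|$ equals $|D_1\cup D_2|$ in the main case,
$\frac12+|D_2|$ if $|A|>1/2$, and $|D_1|+\frac12$ if $|B|>1/2$. No balanced
allocation has a larger sum. This gives Pareto optimality among balanced
allocations, and so it also excludes a profitable joint misreport. With common
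values $\alpha>\beta>0$, the outcome maximizes $u_1+u_2$, $\beta u_1+\alpha u_2$
and $\alpha u_1+\beta u_2$ point by point in the three respective cases. It is
then Pareto optimal among all allocations. Finally, each debt is computed by one
sweep over two periods.\qed
\end{proof}

\section{Strategyproofness Under Three Values}

Next we show that Theorem~\ref{th:two} does not extend to three values. The proof
adapts the sequence of instances of \citet{BST23} to a smaller set of values.

\begin{theorem}\label{th:three}
Consider two agents whose utilities take values in $\{a,b,c\}$, where
$0\le a<b<c$. If $2b<a+c$, no rule is strategyproof and proportional. If
$2b>a+c$, no complete rule is strategyproof and proportional. Both statements also
hold in the rational model.
\end{theorem}

\begin{proof}
Suppose that such a rule exists. Say that $u$ \emph{favors} a piece $X$ of length
$1/2$ if all its values on $X$ exceed all its values outside $X$. Then $X$ is the
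unique best piece of length at most $1/2$ for $u$.

When both agents report the constant $c$, they get pieces $L$ and $R$ of length
$1/2$. Let agent 2 switch to any $w$ that favors $R$. Agent 1 still needs length
$1/2$, and agent 2 can still obtain $R$, so the outcome remains $(L,R)$. By
strategyproofness for the constant utility of agent 1:
\begin{itemize}
\item[($*$)] Against any $w$ that favors $R$, agent 1 can obtain $L$, and she
cannot obtain a piece longer than $1/2$.
\end{itemize}
Let $w_0$ equal $a$ on $L$ and $c$ on $R$. Let $Y$ be the piece of agent 1 when
she reports $b$ on $L$ and $c$ on $R$ against $w_0$. Put $y_1=|Y\cap L|$ and
$y_2=|Y\cap R|$. By ($*$) and proportionality for both agents,
\[
y_1+y_2\le\tfrac12,\qquad by_1+cy_2\ge\tfrac{b+c}4,\qquad
ay_1+cy_2\le\tfrac{a+c}4.
\]
The first two inequalities give $y_2\ge1/4$ and the last two give $y_1\ge1/4$. So
the pieces $C_1=L\cap Y$, $C_2=L\setminus Y$, $C_3=R\cap Y$ and
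$C_4=R\setminus Y$ all have length $1/4$. We describe a utility function by its
values on these four pieces.

If $v$ favors $Y$, then ($*$) and strategyproofness give agent 1 exactly $Y$ at
$(v,w_0)$. So agent 2 gets at most half of her total utility there. By
strategyproofness, every piece $X_2$ that she can obtain against $v$ has
$w_0(X_2)\le\frac12\int w_0$. Proportionality now shows that the outcome
$(X_1,X_2)$ at any profile $(v,w)$ satisfies
\begin{equation}\label{eq:diff}
\int_{X_2}(w-w_0)\ge\frac12\int(w-w_0).
\end{equation}

If $2b<a+c$, take $v=(c,a,b,a)$ and $w=(b,a,c,c)$. Then \eqref{eq:diff} gives
$|X_2\cap C_1|\ge1/8$. Using $|X_1|\le1/2$ from ($*$),
\[
v(X_1)\le\tfrac a2+\tfrac{c-a}8+\tfrac{b-a}4<\tfrac a2+\tfrac{c-a}4=v(L).
\]
If $2b>a+c$, take $v=(c,b,c,a)$ and $w=(a,a,c,b)$. Then \eqref{eq:diff} gives
$|X_2\cap C_4|\le1/8$, so completeness gives $|X_1\cap C_4|\ge1/8$. Thus
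\[
v(X_1)\le\tfrac c2-\tfrac{c-a}8<\tfrac c2-\tfrac{c-b}4=v(L).
\]
In both cases agent 1 can obtain $L$ by ($*$), a contradiction. All breakpoints
used are endpoints of allocated pieces, so the proof applies in the rational
model.\qed
\end{proof}

Any four values include three that are not in arithmetic progression. Hence
Theorems~\ref{th:two} and~\ref{th:three} give the following.

\begin{corollary}
Let $V$ be a set of at least two non-negative values that is not a three-term
arithmetic progression. A complete, strategyproof and envy-free rule for two
agents with values in $V$ exists if and only if $|V|=2$.
\end{corollary}

\section{The Case of Many Agents}

We now prove our main result.

\begin{theorem}\label{th:many}
Let $K\ge2$ and $n\ge2000K^4$. In the rational model, for utilities with values in
$\{1,\dots,K\}$, there is a deterministic rule that is strategyproof, envy-free
and proportional. It discards a piece of length at most $8/n$.
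\end{theorem}

The idea is as follows. However a segment is cut, an agent may have concealed a
preference for her own part of it. We concede this gain by letting the agent with
the finest report choose her part of each segment. Her choice displaces the other
agents, who may have concealed a preference for being displaced. So the agent with
the second finest report also gets a choice, but a limited one. The effect of this
choice is shared by $n-2$ agents and is of order $1/n^2$ for each. A scoring rule
makes the cost of a lie of order $1/n$, which outweighs it. No third concession is
needed.

\paragraph{Levels}
Let $Q$ be the set of normalized functions $u/\int u$, for $u$ in the domain.
Every $q\in Q$ has integral $1$, takes at most $K$ values, and satisfies
$1/K\le q\le K$. We write $q_1,\dots,q_n$ for the normalized reports, and
$\ip px=\int px$. A step function $x$ with values in $[0,1]$ represents a
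fractional share.

For $t\ge1$, the \emph{$t$-cells} are the $t!$ intervals
$[\frac{a-1}{t!},\frac a{t!})$. The \emph{level} $\ell(x)$ of a step function with
rational breakpoints is the least $t$ such that $x$ is constant on every $t$-cell.
Let $E_tx$ be obtained by averaging $x$ on each $t$-cell. The partitions are
nested, and $\ip px=\ip p{E_tx}$ whenever $\ell(p)\le t$.

\paragraph{Target utilities}
For $p,q\in Q$, let $d(p,q)=\ip{p-q}{p-q}$ and let $s(p)$ be the function
$2p-\ip pp$. For all $p,q,r\in Q$,
\begin{equation}\label{eq:score}
\ip r{s(p)-s(q)}=d(r,q)-d(r,p).
\end{equation}
Since $\ip pp\le K$ and $d(r,q)-d(p,q)=\ip{r-p}{r+p-2q}$, we also have
\begin{equation}\label{eq:bounds}
\|s(p)-s(q)\|_\infty\le3K,\quad d(p,q)\le2K,\quad
|d(r,q)-d(p,q)|\le2K\|r-p\|_1.
\end{equation}
Put $\eta=1/(12Kn^2)$. Let $T_i(p)$ be the sum of the four largest of the numbers
$d(p,q_j)$ with $j\ne i$, and define
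\begin{align*}
B_i(p)&=\frac1n+\eta\sum_{j\ne i}\bigl(s(p)-s(q_j)\bigr),\\
U_i(p)&=\frac1n+\eta\sum_{j\ne i}d(p,q_j)-\eta T_i(p).
\end{align*}
The share $B_i$ is a competitive quadratic scoring rule \citep{KiGe04}. Such rules
were brought to the division of a fixed set of items by \citet{FWVP24}. The
\emph{target} $U_i(p)$ counts only the $n-5$ smallest distances, which leaves a
reserve. Any unused reserve will be discarded; discarding resources for the sake
of incentives is also the basis of the rule of \citet{CGG13}. By
\eqref{eq:score} and \eqref{eq:bounds},
\begin{gather}
\ip r{B_i(p)}=U_i(r)+\eta T_i(r)-\eta(n-1)d(r,p),\label{eq:value}\\
\frac3{4n}\le B_i(p)\le\frac5{4n},\qquad
0\le\eta T_i(p)\le8K\eta\le\frac1{n^2}.\label{eq:size}
\end{gather}

The loss $d(r,p)$ from a lie is quadratic. The next lemma shows that on our domain
it is nevertheless at least linear in the size of the lie.

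\begin{lemma}\label{lem:gap}
For all $p,q\in Q$, we have $\|p-q\|_1\le6K^3d(p,q)$.
\end{lemma}

\begin{proof}
The values of $p/q$ are a common multiple of fractions $a/b$ with
$a,b\in\{1,\dots,K\}$. Two distinct values therefore differ by a factor of at
least $1+1/K^2$. Let $\gamma=1/(3K^2)$, and let $F$ be the set where
$|p/q-1|<\gamma$. Since $(1+\gamma)/(1-\gamma)\le1+3\gamma$, the ratio $p/q$ is
constant on $F$. So $p-q$ has one sign on $F$. As $\int(p-q)=0$, it follows that
$\|p-q\|_1\le2\int_{F^c}|p-q|$. Outside $F$ we have
$|p-q|\ge\gamma q\ge1/(3K^3)$, so the last integral is at most $3K^3d(p,q)$.\qed
\end{proof}

It follows that a small perturbation of $B_i(p)$ that does not exceed the target
for $p$ does not exceed the target for any utility function.

\begin{lemma}\label{lem:margin}
Let $p\in Q$, and let $x$ be a step function with
$\|x-B_i(p)\|_\infty\le23/n^2$ and $\ip px\le U_i(p)$. Then $\ip rx\le U_i(r)$ for
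every $r\in Q$.
\end{lemma}

\begin{proof}
Let $y=x-B_i(p)$. Equation \eqref{eq:value} with $r=p$ gives
$\ip py\le-\eta T_i(p)$. Hence
$\ip ry\le-\eta T_i(p)+\frac{23}{n^2}\|r-p\|_1$. By \eqref{eq:bounds},
$T_i(r)-T_i(p)\le8K\|r-p\|_1$. Now \eqref{eq:value} and Lemma~\ref{lem:gap} give
\begin{align*}
\ip rx-U_i(r)
&\le\Bigl(\frac{23}{n^2}+8K\eta-\frac{\eta(n-1)}{6K^3}\Bigr)\|r-p\|_1\\
&\le\frac1{n^2}\Bigl(24-\frac{n-1}{72K^4}\Bigr)\|r-p\|_1\le0,
\end{align*}
because $n-1\ge1728K^4$.\qed
\end{proof}

\paragraph{Evacuation operation}
For $q\in Q$ and a cell $C$, the \emph{$q$-peak} of $C$ is
\[
Z=\Bigl\{\omega\in C:\ \bigl|\{\omega'\in C:q(\omega')\ge q(\omega)\}\bigr|
\le\frac{|C|}{2K}\Bigr\}.
\]
It may be empty. Its length is at most $|C|/(2K)$, and every value of $q$ on $Z$
exceeds every value of $q$ on $C\setminus Z$. The linear operation $V^q_t$ acts on
a share $x$ as follows. In each $t$-cell $C$, it sets $x$ to zero on the $q$-peak
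$Z$ and adds the constant $(\int_Zx)/|C\setminus Z|$ on $C\setminus Z$. It
preserves $E_tx$, and for $x\ge0$ it does not increase $\ip qx$.

\paragraph{Menus}
Order the agents by decreasing level of their reports, breaking ties by index.
Among the agents other than $i$, let $k(i)$ be the first, let $\lambda_i$ be her
level, and let $\mu_i$ be the level of the second. The finite set
\[
P_i=\{p\in Q:\ell(p)\le\mu_i\}\cup\{q_{k(i)}\}
\]
contains $q_j$ for every $j\ne i$, and all its members have level at most
$\lambda_i$. Define
\[
M_i^0=\bigl\{x:\ \ell(x)\le\lambda_i,\ \ 0\le x\le2/n,\ \
\ip px\le U_i(p)\text{ for all }p\in P_i\bigr\}.
\]
Writing $V_t$ for $V_t^{q_{k(i)}}$, the \emph{menu} of agent $i$ is
\[
M_i=\bigl\{V_{t_m}\cdots V_{t_1}x:\ x\in M_i^0,\ \ m\ge0,\ \
\mu_i\le t_1<\dots<t_m\le\lambda_i\bigr\}.
\]
It is a non-empty finite union of rational polytopes. Neither $M_i$ nor
$\lambda_i$ depends on the report of agent $i$.

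\begin{lemma}\label{lem:menu}
Let $x\in M_i$.
\begin{enumerate}
\item[(a)] We have $\ell(x)\le\lambda_i$, and $\ip px\le U_i(p)$ for all
$p\in P_i$.
\item[(b)] We have $0\le x\le4/n$.
\item[(c)] If $\mu_i\le t\le\lambda_i$, there is $x'\in M_i$ with $E_tx'=E_tx$
that vanishes on the $q_{k(i)}$-peak of every $t$-cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=q_{k(i)}$.

(a) Each operation keeps the level at most $\lambda_i$, preserves $\ip px$ when
$\ell(p)\le\mu_i$, and does not increase $\ip qx$.

(b) Non-negativity is preserved. Fix a point and follow the nested cells of levels
$t_1,\dots,t_m$ that contain it. We track the maximum of the current share on the
current cell, and the largest value of $q$ at which the share is positive in that
cell. If the share vanishes on the cell, it stays zero there and we are done.
Passing to a subcell increases neither quantity. An operation that changes the
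share on the current cell multiplies the first quantity by at most
$(1-\frac1{2K})^{-1}$. It strictly decreases the second, because the share was
positive somewhere on the peak and now vanishes there. Since $q$ takes at most $K$
values, this happens at most $K-1$ times. Hence
$x\le\frac2n(1-\frac1{2K})^{-(K-1)}\le\frac4n$ by Bernoulli's inequality.

(c) Delete the operations of level at least $t$, and then apply $V_t$. Neither
step changes the averages on $t$-cells.\qed
\end{proof}

The rule is Algorithm~\ref{algo:many}. To describe it at a given profile, we
rename the agents $1,\dots,n$ in the order above and put $t^*=\ell(q_1)$ and
$t=\ell(q_2)$. Then $\lambda_1=t$. For $i\ge2$ we have $k(i)=1$ and
$\lambda_i=t^*$. Moreover $\mu_2\le t$, and $\mu_j=t$ for $j\ge3$.

\begin{algorithm}[h!]
\caption{Level rule for many agents}\label{algo:many}
\begin{algorithmic}[1]
\REQUIRE Reports $q_1,\dots,q_n\in Q$, ordered by decreasing level
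\ENSURE An allocation
\STATE Choose $x_1$ to maximize $\ip{q_1}x$ subject to $\ell(x)\le t^*$,
$0\le x\le1$ and $E_tx\in M_1$, so that within each $t$-cell $x_1$ depends only on
the value of $q_1$.
\STATE Choose $x_2$ to maximize $\ip{q_2}x$ over $M_2$, so that $x_2$ vanishes on
the $q_1$-peak of every $t$-cell.
\STATE Let $z=E_t(x_1+x_2)$. For each $j\ge3$, let
\begin{gather*}
b_j=\frac{1-z}{n-2}+\eta\sum_{m\ge3}\bigl(s(q_j)-s(q_m)\bigr),\qquad
e_j=\ip{q_j}{b_j}-U_j(q_j),\\
w_j=\frac{b_j-e_j}{1-z},\qquad x_j=w_j\,(1-x_1-x_2).
\end{gather*}
\STATE In each $t^*$-cell $C$, give the agents consecutive intervals of lengths
$\int_Cx_1,\dots,\int_Cx_n$. Discard the rest.
\end{algorithmic}
\end{algorithm}

The choice in Step~1 exists: take any maximizer and, in each $t$-cell, average it
over each set on which $q_1$ has a given value. The choice in Step~2 exists by
Lemma~\ref{lem:menu}(c), since $\ell(q_2)=t$. Both steps amount to finitely many
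rational linear programs, and we select rational solutions in any fixed way. By
Lemma~\ref{lem:menu}(b), $0\le z\le8/n$. All the $x_i$ have level at most $t^*$.

\begin{lemma}\label{lem:feasible}
The functions $x_1,\dots,x_n$ are non-negative, their sum is at most $1$, and the
integral of their sum is at least $1-8/n$. For every $j\ge3$, we have $x_j\in M_j$
and $\ip{q_j}{x_j}=U_j(q_j)$.
\end{lemma}

\begin{proof}
\emph{The first two shares fit.}
In each $t$-cell, $x_1$ is a non-decreasing function of $q_1$. Otherwise, moving
mass within the cell would improve the objective in Step~1. Let $\omega$ be a
point of a $t$-cell outside its $q_1$-peak. Then $x_1\ge x_1(\omega)$ on more than
a $1/(2K)$ fraction of the cell. Since $E_tx_1\le4/n$, we get
$x_1(\omega)\le8K/n$. So $x_1+x_2\le(8K+4)/n\le1$ outside the peaks. On the peaks,
$x_2=0$. Hence $x_1+x_2\le1$ everywhere.

\smallskip\noindent\emph{The reserve suffices.}
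Fix $j\ge3$ and let $\sigma=\sum_{m\ge3}d(q_j,q_m)$. A target counts only the
$n-5$ smallest distances, so $U_1(q_j)$ and $U_2(q_j)$ are at most
$1/n+\eta\sigma$. By Lemma~\ref{lem:menu}(a), $\ip{q_j}z\le2/n+2\eta\sigma$. With
\eqref{eq:score}, this gives
\[
\ip{q_j}{b_j}\ge\frac1n+\frac{n-4}{n-2}\,\eta\sigma
\ge\frac1n+\frac{n-5}{n-3}\,\eta\sigma\ge U_j(q_j).
\]
For the last inequality, take the $n-5$ smallest of the $n-3$ terms of $\sigma$
with $m\ne j$. Thus $e_j\ge0$.

\smallskip\noindent\emph{The remaining shares fit.}
We have
\[
b_j-B_j(q_j)=\frac{2/n-z}{n-2}-\eta\sum_{m=1}^2\bigl(s(q_j)-s(q_m)\bigr),
\]
which is at most $\frac6{n(n-2)}+\frac1{2n^2}\le\frac7{n^2}$ in absolute value.
By \eqref{eq:value} and \eqref{eq:size}, $e_j\le\eta T_j(q_j)+7/n^2\le8/n^2$.
Therefore
\begin{equation}\label{eq:close}
\|b_j-e_j-B_j(q_j)\|_\infty\le15/n^2.
\end{equation}
By \eqref{eq:size}, $0\le b_j-e_j\le3/(2n)$. Since $1-z\ge3/4$, we get
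$0\le x_j\le w_j\le2/n$. The scoring terms cancel in the sum
$\sum_{j\ge3}b_j=1-z$, so
\[
1-\sum_{i\in N}x_i=\frac{1-x_1-x_2}{1-z}\sum_{j\ge3}e_j.
\]
This function is non-negative, and its integral is $\sum_{j\ge3}e_j\le8/n$.

\smallskip\noindent\emph{The remaining shares are in the menus.}
Let $y_j=w_j(1-E_tx_1-x_2)$. The function $w_j$ is constant on $t$-cells, so
$E_ty_j=E_tx_j=b_j-e_j$. In particular,
$\ip{q_j}{y_j}=\ip{q_j}{x_j}=U_j(q_j)$. The difference
$y_j-(b_j-e_j)=w_j(E_tx_2-x_2)$ is at most $8/n^2$ in absolute value. By
\eqref{eq:close} and Lemma~\ref{lem:margin}, $\ip r{y_j}\le U_j(r)$ for all
$r\in Q$.

If $\ell(p)\le t$, then $\ip p{x_j}=\ip p{y_j}$. The only other possible member of
$P_j$ is $q_1$. On each $t$-cell $C$, we have $\int_Cq_1(x_1-E_tx_1)\ge0$, because
$x_1$ is a non-decreasing function of $q_1$ there. Since
$y_j-x_j=w_j(x_1-E_tx_1)$, it follows that $\ip{q_1}{x_j}\le\ip{q_1}{y_j}$. Hence
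$\ip p{x_j}\le U_j(p)$ for all $p\in P_j$, and $x_j\in M_j^0\subseteq M_j$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:many}]
By Lemma~\ref{lem:feasible}, the rule returns disjoint pieces $X_i$ with
$E_{t^*}\mathbf 1_{X_i}=x_i$, and discards length at most $8/n$. All endpoints are
rational.

\smallskip\noindent\emph{Strategyproofness.}
Call a piece $X$ \emph{available} to agent $i$ if
$E_{\lambda_i}\mathbf 1_X\in M_i$. Availability does not depend on her report. At
every profile each agent receives an available piece, by Steps~1 and~2 and
Lemma~\ref{lem:feasible}. It remains to show that this piece is the best available
one for her report.

For agent 1, every available $X$ gives a feasible solution $E_{t^*}\mathbf 1_X$ in
Step~1 with the same utility. For $i\ge2$ we have $\ell(q_i)\le\lambda_i$, so an
available piece is worth at most $\max_{x\in M_i}\ip{q_i}x$. Agent 2 attains this
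maximum by Step~2. For $j\ge3$ we have $q_j\in P_j$, so the maximum is at most
$U_j(q_j)$ by Lemma~\ref{lem:menu}(a), and she attains it by
Lemma~\ref{lem:feasible}. A misreport can change the order of the agents, but it
still yields a piece from the same available family. So it cannot help.

\smallskip\noindent\emph{Proportionality.}
We claim that $\ip{q_i}{x_i}\ge U_i(q_i)\ge1/n$ for all $i$. For $i\ge3$, this is
Lemma~\ref{lem:feasible}. For $i\in\{1,2\}$, let $y=B_i(q_i)-\eta T_i(q_i)$. By
\eqref{eq:value} and \eqref{eq:size}, $\ip{q_i}y=U_i(q_i)$ and $0\le y\le2/n$. By
Lemma~\ref{lem:margin}, $\ip py\le U_i(p)$ for all $p\in P_i$. Thus
$E_{\lambda_i}y\in M_i^0$. Since $\ell(y)\le t^*$, the share $y$ is feasible in
Step~$i$, which proves the claim.

\smallskip\noindent\emph{Envy-freeness.}
Let $i\ne j$. The list of distances that defines $U_j(q_i)$ is obtained from the
list that defines $U_i(q_i)$ by replacing $d(q_i,q_j)$ with $d(q_i,q_i)=0$. So
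$U_j(q_i)\le U_i(q_i)$. As $q_i\in P_j$ and $X_j$ is available to $j$,
Lemma~\ref{lem:menu}(a) and the claim above give
\[
\int_{X_j}q_i\le U_j(q_i)\le U_i(q_i)\le\int_{X_i}q_i.
\]
Hence agent $i$ does not envy agent $j$.\qed
\end{proof}

Theorems~\ref{th:three} and~\ref{th:many} apply in the same model, so the number
of agents alone accounts for the following contrast.

\begin{corollary}
In the rational model with values in $\{1,2,3,4\}$ and disposal allowed, no rule
for two agents is strategyproof and proportional. For every $n\ge512000$, there is
a rule that is strategyproof, proportional and envy-free.
\end{corollary}

\section{Conclusions}

Fair and strategyproof cake cutting without randomization extends beyond 1-0
utilities in two directions. With two agents, equal lengths make every bi-valued
utility function manageable. With sufficiently many agents, rational breakpoints
and disposal, any fixed range of positive integer values is manageable, including
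ranges for which the two-agent problem has no solution.

Several cases remain open. We have not optimized the bound $2000K^4$, and we do not
know what happens for $3\le n<2000K^4$, even for bi-valued utilities. The level
rule is finite but neither polynomial-time nor Pareto optimal. Our proof for it
does not cover zero values, irrational breakpoints, complete allocations, or an
unbounded range of values for a fixed number of agents. For two agents, we do not
settle three values in arithmetic progression, which includes the case
$\{0,\frac12,1\}$ left open by \citet{BST23}, or three values with $2b>a+c$ when
disposal is allowed.

\end{document}
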